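# A Sharp Selection Threshold for Global Convergence in the Mixture Model of Evolutionary Multitasking

Claude

*Autonomous unpublished manuscript*

***Abstract*—Related optimization tasks may share an optimum and still rank all other solutions differently. We ask when such tasks can sustain one another's search. In the infinite-population mixture model of evolutionary multitasking, Bali, Ong, Gupta, and Tan proved global convergence when each task draws more than a fraction $\theta$ of its offspring from its own population, where $\theta$ is the selection ratio. We show that any fixed positive fraction suffices if the tasks that share an optimum supply the remainder. For continuous objectives with unique maximizers, let $\theta_c$ be the limit inferior of the smallest total weight that a task places on tasks with the same maximizer. If the self-weights are bounded away from zero, all tasks converge for $\theta<\theta_c$, and at least one fails for $\theta>\theta_c$. The weights may be asymmetric and learned online by any rule. We also obtain matching bounds on the convergence rate for power-law optima and fixed irreducible mixing, and a finite-horizon guarantee for large finite populations. An example with discontinuous objectives shows that our general theorem fails without self-weights.**

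***Index Terms*—Convergence rate, evolutionary multitasking, global convergence, mixture models, truncation selection.**

## I. Introduction

Evolutionary multitasking solves several optimization problems together and lets their populations exchange solutions. The multifactorial evolutionary algorithm (MFEA) [1] fixes the intensity of this exchange in advance, while MFEA-II [2] learns it during the search. In either case, imported solutions take the place of a task's own offspring. It is therefore natural to ask how much exchange is compatible with convergence.

Bali *et al.* [2] studied this question in a model where the offspring of each task come from a mixture of all parent distributions, and the best fraction $\theta$ survives. Their Theorem 1 guarantees global convergence if every task has self-weight $\alpha_{kk}>\theta$. Their Theorem 2 deduces convergence of the MFEA model for $\theta\le1/2$.

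However, this criterion gives no credit to positive transfer. A task with the same optimum counts as no more useful than a conflicting one. The difficulty in doing better is that, once $\alpha_{kk}<\theta$, a population can deteriorate. Tasks with a common optimum may discard one another's best solutions, and their disagreements can lead all of them away from that optimum.

In this paper, we prove that a positive self-weight, however small, rules out lasting deterioration of this kind. Our contributions are threefold.

1) We replace $\alpha_{kk}$ by the total weight on the group of tasks that share the optimum, and give a finite-time bound (Theorem 1). The result holds for arbitrary time-varying weights with self-weights bounded away from zero, and for every *admissible* grouping (Section III-B). Groups of size one recover [2, Theorem 1]. For continuous objectives with unique maximizers, the resulting threshold is sharp.
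2) For objectives with power-law optima and initial densities bounded above and below, we bound the convergence rate from both sides (Theorem 2). The bounds match up to constant factors when the weights within a group are fixed and irreducible.
3) We show that the self-weight assumption cannot be removed from Theorem 1 (Theorem 3), and we extend the finite-time bound to sufficiently large finite populations (Theorem 4).

Section II reviews earlier work. Section III describes the model and derives the main theorem from a lemma, which is proved in Section IV. Section V treats rates and the consequences for the MFEA and MFEA-II. Section VI examines the assumptions, and Section VII concludes.

## II. Background and Related Work

The closest result is [2, Theorem 1], whose model we adopt. Its proof follows the single-task analysis of Zhang and Mühlenbein [3]: the mass of a near-optimal set grows geometrically for as long as selection retains the whole set. We use the same mechanism. The mixture approach was later carried over to multiobjective tasks [4]. Grouping similar tasks has been proposed as an algorithmic device [5], and tasks with a common optimum are standard benchmarks [6].

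Other theoretical studies concern different models. The convergence analyses in [7] and [8] proceed through gradient descent. Runtime bounds are known for specific pseudo-Boolean [9], [10] and submodular [11] problems. Among general tools, level-based analysis [12] follows one population through a fixed chain of levels. The recent operator calculus of [13] requires a drift inequality and treats hard truncation in smoothed form. To our knowledge, none of these works weakens the condition $\alpha_{kk}>\theta$ in the mixture model.

Three further ideas come from other fields. Spectral radii govern the growth of rare types in migration–selection models [14]. Following links through successive jointly connected time intervals is standard in consensus theory [15]. Finally, our counterexample is inspired by McKelvey's observation that successive majority votes can lead far from outcomes that all voters prefer [16].

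## III. Mixture Models for Tasks With Shared Optima

### A. Mixing and Selection

Consider $K$ maximization tasks on the unified space $\boldsymbol X=[0,1]^n$. Each objective $f_k$ is Borel measurable with finite supremum $f_k^*$, and $\Delta_k=f_k^*-f_k$ is its *gap*. Let $p_t^k$ be the parent distribution of task $k$ at generation $t$. We assume that $p_0^k(\Delta_k\le\varepsilon)>0$ for every $\varepsilon>0$, which follows from the assumptions of [2].

Step $t$ leads from generation $t$ to generation $t+1$. It first forms the offspring distributions

$$q_t^k=\sum_{j=1}^K\alpha_{kj}(t)\,p_t^j,\qquad \alpha_{kj}(t)\ge0,\quad\sum_j\alpha_{kj}(t)=1.\tag{1}$$

It then applies $(\mu,\lambda)$ selection with ratio $\theta=\mu/\lambda\in(0,1)$:

$$p_{t+1}^k(dx)=\theta^{-1}\sigma(x)\,q_t^k(dx),\qquad\int\sigma\,dq_t^k=\theta.\tag{2}$$

Here $\sigma:\boldsymbol X\to[0,1]$ equals $1$ where $f_k$ is above some cutoff and $0$ where $f_k$ is below it. Ties may be resolved in any way. Our results hold for every sequence of weights meeting the stated bounds, so the weights may depend on the history of the run.

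Task $k$ *converges* if $\bar\Delta_k(t)=\int\Delta_k\,dp_t^k\to0$.

Let $V=\{\Delta_k\le\varepsilon\}$. If $p_{t+1}^k(V)<1$, some point outside $V$ survives, and hence $\sigma=1$ on $V$. Thus

$$p_{t+1}^k(V)<1\ \Longrightarrow\ p_{t+1}^k(E)=q_t^k(E)/\theta\quad\text{for all Borel }E\subseteq V.\tag{3}$$

Since $p_{t+1}^k\le q_t^k/\theta$ always holds, we also have

$$p_{t+1}^k(V)=\min\{1,\;q_t^k(V)/\theta\}.\tag{4}$$

### B. Groups of Tasks

Partition the tasks into groups, and write $j\sim k$ when $j$ and $k$ lie in the same group.

*Definition 1 (Admissible Grouping):* A grouping is *admissible* if there are $\delta>0$ and numbers $\varphi(\varepsilon)\in(0,\varepsilon]$, one for each $\varepsilon>0$, such that $\Delta_j(x)\le\varphi(\varepsilon)$ implies both of the following:

- (G1) $\Delta_k(x)\le\varepsilon$ for every $k\sim j$;
- (G2) $\Delta_k(x)\le\varepsilon$ or $\Delta_k(x)\ge\delta$ for every task $k$ whose group has at least two members.

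*Definition 2 (Separated Grouping):* A grouping is *separated* if $\inf_x(\Delta_j(x)+\Delta_k(x))>0$ whenever $j\not\sim k$.

A separated grouping satisfying (G1) is admissible: take $2\delta$ below all these infima and require $\varphi\le\delta$. The main examples are as follows.

1) For arbitrary objectives, the grouping into single tasks is admissible, with $\varphi(\varepsilon)=\varepsilon$.
2) Suppose the objectives are continuous and have finitely many maximizers. Group the tasks that have the same set of maximizers, and take $\delta$ below every nonzero value that any gap assumes at any maximizer. By compactness, $\Delta_j(x)\to0$ forces $x$ toward the maximizers of $f_j$, so the grouping is admissible. If the maximizers are unique, it is also separated.

Define the *group weight* of task $k$ and the *critical ratio* by

$$r_k(t)=\sum_{j\sim k}\alpha_{kj}(t),\qquad\theta_c=\liminf_{t\to\infty}\ \min_k r_k(t).$$

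Given $\varepsilon>0$, put $\varepsilon_0=\varepsilon$, $\varepsilon_{s+1}=\varphi(\varepsilon_s)$, and $V_k^s=\{\Delta_k\le\varepsilon_s\}$. We call $s$ the *level*. By (G1),

$$V_j^{s+1}\subseteq V_k^s\quad\text{whenever }j\sim k.\tag{5}$$

### C. When Does Multitasking Converge?

The central step is to find one generation in which all tasks are near-optimal together. For this we need only the following consequence of (1):

$$q_t^k(V_i^s)\ge\sum_{j\sim k}\alpha_{kj}(t)\,p_t^j(V_i^s)\quad\text{for all }i\sim k.\tag{6}$$

*Lemma 1:* Assume (2), (5), and (6), with nonnegative weights satisfying $\alpha_{kk}(t)\ge a>0$ and $r_k(t)\ge r$. Let $1<\gamma<r/\theta$. There is an integer $L\ge2$, depending only on $K,a,r,\theta,\gamma$, with the following property. Put

$$m=\min_kp_0^k(V_k^L),\qquad T=3+\log_\gamma(1/m).$$

Then, at some generation $t\le T$, we have $p_t^k(V_k^2)=1$ for all $k$. Inequality (6) is required only for $s\le L$ and for steps that end by time $T$.

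*Proof:* See Section IV. ■

*Theorem 1:* In the model (1)–(2), let the grouping be admissible, and let $\alpha_{kk}(t)\ge a>0$ for all $k$ and $t$.

(a) If $\theta<\theta_c$, every task converges. In fact, for every $\varepsilon>0$ and all sufficiently large $t$,

$$p_t^k(\Delta_k\le\varepsilon)=1\quad\text{for all }k.\tag{7}$$

(b) If the grouping is separated and $\theta>\theta_c$, at least one task does not converge.

(c) Suppose $r_k(t)\ge r$ for all $k$ and $t$, and let $1<\gamma<r/\theta$ and $\varepsilon<\delta$. Then (7) holds for all $t\ge3+\log_\gamma(1/m)$, with $m$ as in Lemma 1.

*Proof:* We begin with (c). Let $t^*$ be the generation given by Lemma 1, and put $Y=\bigcup_lV_l^2$. All populations are carried by $Y$ at time $t^*$. By (1) and (2), this remains true at all later times.

Let $j\sim k$ be distinct and let $x\in Y\cap V_j^1$. By (5), $\Delta_k(x)\le\varepsilon<\delta$. Since $x\in Y$, condition (G2) then gives $\Delta_k(x)\le\varepsilon_1$. Hence

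$$Y\cap V_j^1\subseteq V_k^1\quad\text{whenever }j\sim k.\tag{8}$$

Suppose that $t\ge t^*$ and $p_t^j(V_j^1)=1$ for all $j$, as is the case at $t=t^*$. By (8), $q_t^k(V_k^1)\ge r>\theta$, so (4) gives $p_{t+1}^k(V_k^1)=1$ for all $k$. Induction proves (c).

For (a), we may assume $\varepsilon<\delta$. Choose $r\in(\theta,\theta_c)$ and $t_0$ such that $r_k(t)\ge r$ for all $k$ and all $t\ge t_0$. By (4), $p_{t_0}^k(V_k^s)\ge a^{t_0}p_0^k(V_k^s)>0$. We can therefore apply (c) from time $t_0$.

For (b), choose $\varepsilon$ so small that $\{\Delta_j\le\varepsilon\}$ and $\{\Delta_k\le\varepsilon\}$ are disjoint whenever $j\not\sim k$. If all tasks converge, Markov's inequality gives $p_t^j(\Delta_j\le\varepsilon)\to1$ for all $j$. Then

$$\theta-o(1)=\theta\,p_{t+1}^k(\Delta_k\le\varepsilon)\le q_t^k(\Delta_k\le\varepsilon)\le r_k(t)+o(1)$$

for every $k$, which forces $\theta\le\theta_c$. ■

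For groups of size one, $r_k=\alpha_{kk}$, and part (a) contains [2, Theorem 1].

## IV. Reaching a Near-Optimal Generation

This section proves Lemma 1. We first show that a shortage of good solutions can be traced far back in time, at the cost of a bounded number of levels. We then use induction on the number of transfer links to show that a shortage cannot last.

### A. Deficits and Links

Fix $g\in(1,r/\theta)$, a number $\eta$ with $0<\eta\le\min\{a,(r-\theta g)/K\}$, and an integer $b\ge1$ with $g^{-b}\le\eta$. Call $(k,j)$ a *link* at step $t$ if $j\sim k$ and $\alpha_{kj}(t)\ge\eta$. Every *loop* $(k,k)$ is a link at every step. The links of task $k$ have total weight at least $r-K\eta\ge\theta g$.

Define the *deficits*

$$d_k(t,s)=-\log_gp_t^k(V_k^s),\qquad D(t,s)=\max_kd_k(t,s).$$

They are nonnegative and nondecreasing in $s$. Our goal is to find a time $t$ with $D(t,2)=0$.

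*Lemma 2:* Let $E=V_i^{s'}$ with $i\sim k$, and suppose $E\subseteq V_k^s$.

(a) If $(k,j)$ is a link at step $t$, and either $E=V_k^s$ or $d_k(t+1,s)>0$, then $p_{t+1}^k(E)\ge g^{-b}p_t^j(E)$.

(b) If $d_k(t+1,s)>0$, then $p_{t+1}^k(E)\ge g\,p_t^j(E)$ for some link $(k,j)$ at step $t$.

*Proof:* By (6), $q_t^k(E)\ge\eta\,p_t^j(E)$ for every link $(k,j)$. Also, $q_t^k(E)\ge\theta g\min_jp_t^j(E)$, where the minimum runs over these links. Now apply (3) or (4). ■

Part (a) and (5) give

$$d_k(t+1,s)\le d_k(t,s)+b,\tag{9}$$

$$d_k(t+1,s)\le d_j(t,s+1)+b\quad\text{for every link }(k,j)\text{ at step }t.\tag{10}$$

In particular, deficits remain finite.

Call $(j,t')$ an *ancestor* of $(k,t)$ if there is a chain of tasks $j=k_{t'},\dots,k_t=k$ in which $(k_{\tau+1},k_\tau)$ is a link at each step $\tau$. We allow $t'=t$.

*Lemma 3:* If $(j,t')$ is an ancestor of $(k,t)$, then

$$d_k(t,s)\le d_j(t',s+K)+b(t-t').$$

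*Proof:* Take a chain with the fewest changes of task. It never returns to a task it has left, because it could have stayed there using loops. It thus has fewer than $K$ changes. Apply (10) at each change and (9) at all other steps. ■

### B. Tracing a Deficit Backward

*Lemma 4:* For every $M\ge1$ there is an integer $W(M)$, depending only on $M,K,b$, such that $D(t,s)\ge x>0$ implies

$$D(t-u,\,s+W(M))\ge x+u$$

for all integers $u$ with $0\le u\le\min\{t,\,M(1+x)\}$.

*Proof:* First let $u\le\min\{t,\lceil x/b\rceil\}$, and choose $k$ with $d_k(t,s)\ge x$. By Lemma 3, every ancestor $(j,t-v)$ of $(k,t)$ with $v<x/b$ has $d_j(t-v,s+K)>0$. By (5), the set $E=V_k^{s+K+1}$ lies in $V_j^{s+K}$.

We can therefore apply Lemma 2(b) to $E$ successively for $v=0,\dots,u-1$. This yields an ancestor $(j,t-u)$ with

$$p_{t-u}^j(E)\le g^{-u}p_t^k(E)\le g^{-u-x}.$$

Since $V_j^{s+K+2}\subseteq E$, we obtain

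$$D(t-u,s+K+2)\ge x+u.\tag{11}$$

Now put $x_0=x$ and $x_{i+1}=x_i+\lceil x_i/b\rceil$. We claim that

$$D(t-u,\,s+i(K+2))\ge x+u\quad\text{for }0\le u\le\min\{t,\,x_i-x\}.$$

To pass from $i$ to $i+1$, use monotonicity in the level when $u\le x_i-x$. For larger $u$, apply (11) at time $t-(x_i-x)$, with $x_i$ in place of $x$.

Finally, $x_i\ge(1+1/b)^{i-1}(1+x)$ for $i\ge1$. Choose $i$ with $(1+1/b)^{i-1}\ge M+1$, and set $W(M)=i(K+2)$. ■

### C. How Long Can a Deficit Persist?

*Lemma 5:* There are constants $C_*\ge1$ and $L_*$, depending only on $K$ and $b$, such that the following holds. If $D(t,s)>0$ for all $t\in[t_0,t_1]$, then

$$t_1-t_0\le C_*\,(1+D(t_0,s+L_*)).$$

*Proof:* We find constants $C_e,L_e$ that work whenever at most $e$ distinct links other than loops occur in steps $t_0,\dots,t_1-1$. The case $e=K^2$ is the lemma.

For $e=0$, choose $k$ with $d_k(t_1,s)>0$. By Lemma 2(b), this deficit increases by at least one at each backward step. Thus $t_1-t_0\le D(t_0,s)$, and we take $C_0=1$ and $L_0=0$.

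Now suppose exactly $e\ge1$ such links occur. The constants below exceed $C_{e-1}$ and $L_{e-1}$, so they also cover fewer links. Shift times and levels so that $t_0=0$ and $s=0$.

Let $G$ be the digraph on the tasks with an arc $k\to j$ for each of these $e$ links. From each strongly connected component with no outgoing arc, choose one task $i$, called an *anchor*, and denote the component by $\Gamma_i$. Every task can reach some $\Gamma_i$, and each $\Gamma_i$ lies within one group. Call an interval $[\tau,\tau']\subseteq[0,t_1]$ *complete* if every arc of $G$ is a link in at least one of the steps $\tau,\dots,\tau'-1$.

Set

$$Q=b(12bK+5),\qquad N=6K(b+1)Q,\qquad\Lambda=3bQK(K+1),$$

$$M=3N(C_{e-1}+1),\qquad s_1=L_{e-1}+W(M),\qquad T_0=M(1+D(0,s_1)).$$

With $\mathcal L=\{s_1+K+1,\dots,s_1+K+\Lambda\}$, define the potential

$$\Phi(t)=\sum_{\text{anchors }i}\ \sum_{s\in\mathcal L}d_i(t,s).$$

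We shall show that every integer $t\in[T_0,t_1]$ admits an integer $U\in[1,t]$ with

$$\Phi(t)\le\Phi(t-U)-U.\tag{12}$$

*Step 1 (Choosing the time scale):* Let $\ell$ be the largest positive integer such that $[t-N\ell,t]\cap[0,t]$ contains an incomplete interval of length $\ell-1$. It exists, since $\ell=1$ qualifies and $\ell\le t+1$. Let $t'$ be the left endpoint of such an interval, and put $x=D(t',L_{e-1})>0$.

The induction hypothesis gives $\ell-1\le C_{e-1}(1+x)$. Hence

$$U:=3N\ell\le M(1+x).$$

If $t<U$, then Lemma 4 with $u=t'$ gives $D(0,s_1)\ge x$. This implies $t<U\le T_0$, a contradiction. So $U\le t$.

Put $w=3K\ell$ and $h=2(b+1)w$, so that $N\ell=Qh$ and $U=3Qh$. Let $\tau^*=t-2Qh$. Since $Qh\le t'-\tau^*\le U$, Lemma 4 gives

$$D(\tau^*,s_1)>Qh.\tag{13}$$

By maximality, $3\ell$ does not qualify in place of $\ell$. Hence every subinterval of $[t-U,t]$ of length $3\ell$ is complete. We can follow a path of $G$ backward in time, using one arc in each such subinterval and loops otherwise. This proves the following.

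(P) *If $[\tau,\tau']\subseteq[t-U,t]$ has length at least $w$, and $k$ can reach $j$ in $G$, then $(j,\tau)$ is an ancestor of $(k,\tau')$.*

*Step 2 (Bounding the losses):* Divide $[t-U,t]$ into $3Q$ *pieces* of length $h$. For an anchor $i$ and a level $s\in\mathcal L$, call a piece $J=[\tau,\tau+h]$

- *free* if $d_j(\tau',s-1)>0$ for all $j\in\Gamma_i$ and $\tau'\in J$;
- *deep* if $d_j(\tau',s+K)=0$ for some $j\in\Gamma_i$ and $\tau'\in J$;
- *critical* otherwise.

In the critical case, the largest level at which a task of $\Gamma_i$ has zero deficit during $J$ lies in $[s-1,s+K-1]$. For given $i$ and $J$, this can happen for at most $K+1$ values of $s$.

By (9), $d_i(\cdot,s)$ increases by at most $bh$ over any piece.

On a free piece, Lemma 2 applies to $E=V_i^s\subseteq V_j^{s-1}$ for every $j\in\Gamma_i$. By (P), $(i,\tau)$ is an ancestor of $(j,\tau+w)$ for each such $j$. The chain stays in $\Gamma_i$, since no arc leaves that component. Lemma 2(a) therefore gives

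$$\min_{j\in\Gamma_i}p_{\tau+w}^j(E)\ge g^{-bw}p_\tau^i(E).$$

By Lemma 2(b), this minimum grows by a factor of at least $g$ in each of the remaining $h-w$ steps. Thus

$$d_i(\tau+h,s)\le d_i(\tau,s)+bw-(h-w)=d_i(\tau,s)-h/2.\tag{14}$$

If a deep piece is followed by another piece, (P) and Lemma 3 give

$$d_i(\tau+2h,s)\le2bh.\tag{15}$$

Consequently, over any run $[\tau_1,\tau_2]$ of consecutive pieces, of which $c$ are critical,

$$d_i(\tau_2,s)\le d_i(\tau_1,s)+3bh+cbh.\tag{16}$$

To see this, suppose some piece other than the last of the run is deep. Apply (15) to the latest such piece, and start counting from the end of its successor. If there is no such piece, start from $\tau_1$. In both cases, every remaining piece is free or critical, except possibly the last, which adds at most $bh$.

*Step 3 (Finding a gain):* By (13), some task $k$ has $d_k(\tau^*,s_1)>Qh$. Let $i_0$ be an anchor that $k$ can reach. For $j\in\Gamma_{i_0}$ and $\tau\in[\tau^*-Qh/b,\ \tau^*-h]$, property (P) and Lemma 3 give

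$$d_j(\tau,s_1+K)\ge d_k(\tau^*,s_1)-b(\tau^*-\tau)>0.$$

This interval consists of $Q/b-1=12bK+4$ pieces, and all of them are free for $i_0$ at every $s\in\mathcal L$. By (14), each $d_{i_0}(\cdot,s)$ falls by at least $(6bK+2)h$ over it.

For $i_0$, apply (16) to the runs before and after this interval. For every other anchor, apply (16) to all of $[t-U,t]$. There are at most $K$ anchors, and at most $3QK(K+1)$ critical triples $(i,J,s)$. Therefore

$$\Phi(t)-\Phi(t-U)\le\Lambda\big[6bKh-(6bK+2)h\big]+3QK(K+1)\,bh=-\Lambda h\le-U,$$

which is (12).

*Step 4 (Summation):* Put $L_e=s_1+2K+\Lambda$, which bounds every level used above. If $t_1\ge T_0$, apply (12) repeatedly, starting at $t_1$, until a time $t_2\in[0,T_0)$ is reached. By $\Phi(t_1)\ge0$ and (9),

$$t_1-t_2\le\Phi(t_2)\le K\Lambda\,(D(0,L_e)+bT_0).$$

Hence $t_1\le C_e(1+D(0,L_e))$ with $C_e=M(1+K\Lambda b)+K\Lambda$. This bound also holds if $t_1<T_0$. ■

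### D. Proof of Lemma 1

Choose $g\in(\gamma,r/\theta)$ and $\xi\in(0,1]$ with $\gamma^{1+\xi}\le g$. Set

$$M=C_*/\xi,\qquad L=2+L_*+W(M),\qquad t_0=\lceil D(0,L)\rceil=\lceil\log_g(1/m)\rceil.$$

Let $x=D(t_0,2+L_*)$. If $x=0$, generation $t_0$ has the required property.

Suppose $x>0$. Then $t_0>M(1+x)$, since otherwise Lemma 4 would give $D(0,L)\ge x+t_0>t_0$. Thus $C_*(1+x)<\xi t_0$. By Lemma 5, $D(t,2)=0$ for some

$$t\le t_0+\lfloor C_*(1+x)\rfloor+1\le(1+\xi)t_0+1\le3+\log_\gamma(1/m).$$

No level above $L$ and no time after $T$ has been used. ■

## V. Rate of Convergence and Implications for the MFEA

### A. How Fast Do the Tasks Converge?

In this subsection, assume that the initial densities lie between two positive constants. Assume also that, for some points $x_k^*\in\boldsymbol X$ and positive constants $c_1,c_2,\nu_k$,

$$c_1|x-x_k^*|^{\nu_k}\le\Delta_k(x)\le c_2|x-x_k^*|^{\nu_k}\quad\text{for all }x\in\boldsymbol X.\tag{17}$$

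This allows multimodal objectives. For example, a $C^2$ objective whose unique maximizer is interior and nondegenerate satisfies (17) with $\nu_k=2$. We group the tasks by their maximizers. By (17), this grouping is separated and satisfies (G1).

*Theorem 2:* Under these assumptions, let $\alpha_{kk}(t)\ge a>0$ for all $k$ and $t$, and let $\theta<\theta_c$. Fix a group $S$ and a task $k\in S$.

(a) Put $r_-=\liminf_t\min_{j\in S}r_j(t)$ and $r_+=\limsup_t\max_{j\in S}r_j(t)$. Then

$$\frac{\nu_k}{n}\ln\frac{r_-}{\theta}-o(1)\le-\frac1t\ln\bar\Delta_k(t)\le\frac{\nu_k}{n}\ln\frac{r_+}{\theta}+o(1).$$

(b) If $A_S=(\alpha_{ij})_{i,j\in S}$ is independent of time and irreducible, with spectral radius $\rho$, then

$$\bar\Delta_k(t)=\Theta\big((\theta/\rho)^{\nu_kt/n}\big).$$

*Proof:* Replacing each $f_j$ by $-\Delta_j^{1/\nu_j}$ leaves the process unchanged. We define the sets $V_j^s$ using these new objectives, whose gaps are comparable to $|x-x_j^*|$. For small $\varepsilon$, we may then take $\varphi(\varepsilon)=\kappa\varepsilon$ with a constant $\kappa$. By (4), for fixed $t$ and $s$ there is $c>0$ such that

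$$p_t^j(V_j^s)\ge c\,\varepsilon^n\quad\text{for all small }\varepsilon.\tag{18}$$

By Theorem 1, from some time $t_1$ onward the different groups are carried by disjoint balls around their maximizers. No offspring from another group survives after that, so

$$p_{t+1}^i\le\theta^{-1}\sum_{j\in S}\alpha_{ij}(t)\,p_t^j\qquad(i\in S,\ t\ge t_1).\tag{19}$$

*Lower bounds on the gap:* The densities at time $t_1$ are bounded. By (19), the densities in $S$ are $O((r'/\theta)^t)$ for every $r'>r_+$. In case (b) they are $O((\rho/\theta)^t)$, because $A_S$ has a positive eigenvector for $\rho$ by the Perron–Frobenius theorem.

A density bounded by $B$ puts mass at least $1/2$ at distance $\Omega(B^{-1/n})$ from $x_k^*$. By (17), its mean gap is $\Omega(B^{-\nu_k/n})$. This proves both lower bounds.

*Upper bounds on the gap:* By (19), a set that carries all populations of $S$ at a time $t\ge t_1$ carries them forever. It thus suffices to bound the first $t\ge t_1$ at which $p_t^j(V_j^2)=1$ for all $j\in S$. From then on, $\bar\Delta_k=O(\varepsilon^{\nu_k})$. Since (6) holds within $S$, we may apply Lemmas 1–5 to the tasks of $S$ alone.

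For (a), take $1<\gamma<r_-/\theta$ and $r\in(\gamma\theta,r_-)$. Enlarge $t_1$ so that $r_j(t)\ge r$ for $j\in S$ and $t\ge t_1$. Lemma 1 and (18) bound the required time by $\log_\gamma(\varepsilon^{-n})+O(1)$. Hence $\bar\Delta_k(t)=O(\gamma^{-\nu_kt/n})$. Now let $\gamma$ increase to $r_-/\theta$.

For (b), we have $\rho\ge\min_{j\in S}r_j>\theta$. Choose $\eta$ so small that every positive entry of $A_S$ is a link. Put $s=2+L_*+|S|$ and $E=V_k^{s+1}$, so that $V_j^{s+2}\subseteq E\subseteq V_j^s$ for all $j\in S$.

As long as all deficits $d_j(\cdot,s)$ with $j\in S$ stay positive after $t_1$, (3), (6), and (18) give, componentwise,

$$\big(p_t^j(E)\big)_{j\in S}\ge(A_S/\theta)^{t-t_1}\big(p_{t_1}^j(E)\big)_{j\in S}\ge c'(\rho/\theta)^t\varepsilon^n.$$

Probabilities cannot exceed one. So $d_j(t_2,s)=0$ for some $j\in S$ and some $t_2$ with

$$t_1\le t_2\le\log_{\rho/\theta}(\varepsilon^{-n})+O(1).$$

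By irreducibility, $(j,t_2)$ is an ancestor of $(i,t_2+|S|)$ for every $i\in S$. Lemma 3 gives $D(t_2+|S|,2+L_*)\le b|S|$. By Lemma 5, $D(\cdot,2)$ vanishes within $O(1)$ further steps, which proves the upper bound. ■

### B. Consequences for the MFEA and MFEA-II

Under the parent-centric idealization of [2, eqs. (15) and (23)], the weights are $\alpha_{kj}(t)=\mathrm{rmp}_{k,j}(t)/(2K)$ for $j\ne k$, where $\mathrm{rmp}_{k,j}(t)\in[0,1]$ is the random mating probability. The self-weights then exceed $1/2$. For continuous objectives with unique maximizers, Theorem 1 thus applies to every learning rule, with

$$\theta_c=1-\frac1{2K}\,\limsup_{t\to\infty}\ \max_k\sum_{j\not\sim k}\mathrm{rmp}_{k,j}(t).$$

Only transfer between tasks with different maximizers affects the threshold.

For the MFEA with a scalar $\mathrm{rmp}>0$, Theorem 2(b) applies, under its hypotheses, with $\rho=1-\mathrm{rmp}\,(K-|S|)/(2K)$. In particular, suppose all tasks share their maximizer and $\mathrm{rmp}=1$. The criterion of [2] then requires $\theta<(K+1)/(2K)$, whereas Theorem 1 gives convergence for every $\theta<1$. In the setting of Theorem 2, the gap is then of order $\theta^{\nu_kt/n}$, the same as for single-tasking.

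## VI. Examining the Assumptions

### A. Can the Self-Weight Be Zero?

*Theorem 3:* There are four bounded Borel objectives on $[0,1]$, an admissible separated grouping, and a fixed symmetric weight matrix $A$ with zero diagonal and $\theta_c=1/2$, with the following property. For $\theta=1/4$ and uniform initial distributions, no task converges. If $A$ is replaced by $(1-a)A+aI$ for any $a\in(0,1]$, every task converges.

*Proof:* The groups are $\{1,2\}$ and $\{3,4\}$. Let $\alpha_{kj}=1/2$ if $\{k,j\}$ is one of $\{1,2\},\{3,4\},\{1,3\},\{2,4\}$, and let $\alpha_{kj}=0$ otherwise. Each task thus draws half of its offspring from one member of each group.

Let $z(0)=0,z(1),\dots$ be a walk in $\mathbb Z_{\ge0}^4$ made of successive excursions from the origin. The $v$th excursion uses coordinates $1,2$ if $v$ is odd, and $3,4$ if $v$ is even. It raises these two coordinates alternately by one until both equal $v$, and then retraces its steps.

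Put $t_0=0$, and for $i\ge1$ put $t_i=10^i$ and $\omega_i=2^{2-t_i}$. Let $\omega_0=1-\sum_{i\ge1}\omega_i$. Partition $(0,1)$ into intervals $J_i$ of lengths $\omega_i$, and set

$$f_k=-\frac1{z_k(i)+2-2^{-i}}\quad\text{on }J_i.$$

Let $(f_1,\dots,f_4)$ equal $(0,0,-1,-1)$ at $x=0$ and $(-1,-1,0,0)$ at $x=1$. Then $f_k^*=0$, and every near-optimal set has positive length. Within a group, the coordinates of $z$ differ by at most one, which gives (G1). Across groups, $\Delta_j+\Delta_k\ge1/2$. The grouping is therefore admissible and separated, and the last assertion follows from Theorem 1.

The construction has two further properties.

1) All tasks but at most one strictly prefer $J_{i+1}$ to $J_i$.
2) Some group $S_i$ has $z_k(i)=z_k(i+1)=0$ for both of its members. These tasks rank $J_i$ below $J_{i+1}$, and $J_{i+1}$ below every later interval.

Write $F_i=\bigcup_{l\ge i}J_l$. The largest density grows by a factor of at most four per step. Hence, for all $k$ and all $t\le t_{i+1}$,

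$$\max\{p_t^k(F_{i+2}),\,q_t^k(F_{i+2})\}\le4^{t_{i+1}}2^{3-t_{i+2}}\le1/8.\tag{20}$$

We prove two statements about time $t_i$ by induction on $i$:

- (i) all populations are carried by $F_i$;
- (ii) both members of some group put mass at least $2^{t_i}\omega_l$ on $J_l$, for every $l>i$.

Both hold for $i=0$. Assume them for $i$. All later populations are then carried by $F_i$. For $k\in S_i$, the sets $F_{i+1}$ and $F_{i+2}$ are superlevel sets of $f_k$ within $F_i$, so (3) and (4) apply to them. By (20), such a task retains all of $F_{i+2}$ up to time $t_{i+1}$.

Each task draws weight $1/2$ from a member of either group, and retention multiplies mass by four. Use the group in (ii) for the first step, and $S_i$ afterward. For $k\in S_i$ and $t_i<t\le t_{i+1}$, this gives

$$p_t^k(J_l)\ge2^t\omega_l\quad(l\ge i+2),\qquad p_t^k(F_{i+1})\ge\min\{1,2^t\omega_{i+1}\}.$$

The first inequality proves (ii) for $i+1$.

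Let $\tau=t_{i+1}-2$. By the second inequality and (20), both members of $S_i$ put mass at least $7/8$ on $J_{i+1}$ at times $\tau$ and $\tau+1$. At these times, every task has offspring mass at least $7/16>\theta$ on $J_{i+1}$. Each task that prefers $J_{i+1}$ to $J_i$ therefore has no mass on $J_i$ at times $\tau+1$ and $\tau+2$. The remaining task, if any, draws nothing from itself. It too has no mass on $J_i$ at time $\tau+2=t_{i+1}$, which proves (i) for $i+1$.

By (i) and (20), $p_{t_i}^k(J_i)\ge7/8$ for all $k$ and all $i\ge1$. Infinitely many $i$ have $z(i)=0$, and for these $\bar\Delta_k(t_i)\ge7/16$. ■

### B. Finite Populations

Now let each task have $\mu=\theta\lambda$ parents, initially sampled independently from $p_0^k$. Write $\hat p_t^k$ for their empirical distribution. Given the past, the $\lambda$ offspring of task $k$ are independent samples from any law that dominates the measure $\sum_{j\sim k}\alpha_{kj}(t)\hat p_t^j$. The weights are determined by the past. Thus a share $r_k(t)$ of the sampling probability copies parents from the group, and the rest may come from arbitrary variation operators. The best $\mu$ offspring survive.

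*Theorem 4:* Let the grouping be admissible, let $\alpha_{kk}(t)\ge a>0$ and $r_k(t)\ge r$ throughout, and let $1<\gamma<r/\theta$ and $0<\varepsilon<\delta$. There are constants $L,C,c>0$, depending only on $K,a,r,\theta,\gamma$, such that the following holds. Put $m=\min_kp_0^k(V_k^L)$ and $T=3+\log_\gamma(2/m)$. With probability at least

$$1-CT\exp(-c\lambda m^C),$$

there is a generation $t\le T$ in which every parent of every task has gap at most $\varepsilon$.

If the offspring law is exactly $\sum_j\alpha_{kj}(t)\hat p_t^j$, this remains true through any given generation $T'$, except with additional probability at most $KT'\exp(-2(r-\theta)^2\lambda)$.

*Proof:* We use the Chernoff and Hoeffding bounds [17]. If $Z$ is binomial with $\lambda$ trials and success probability at least $\pi$, then for $\zeta\in(0,1)$,

$$\Pr[Z<(1-\zeta)\lambda\pi]\le e^{-\zeta^2\lambda\pi/2},\qquad\Pr[Z<(\pi-\zeta)\lambda]\le e^{-2\zeta^2\lambda}.$$

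Choose $\zeta\in(0,1)$ with $(1-\zeta)r>\gamma\theta$. Let $L-1$ be the integer of Lemma 1 for the parameters $(1-\zeta)a$ and $(1-\zeta)r$. Except with probability $Ke^{-\mu m/8}$, we have $\hat p_0^k(V_k^L)\ge m/2$ for all $k$. The empirical distributions obey (2).

Say that a step *succeeds* if its empirical distributions satisfy (6), with weights $(1-\zeta)\alpha_{kj}(t)$, for the set $V_k^L$ and for all $V_i^s$ with $i\sim k$ and $s<L$. Each of these sets contains $V_k^L$. If the initial bound holds and all steps before time $t\le T$ succeed, then (4) gives

$$\hat p_t^k(V_k^L)\ge m_*:=((1-\zeta)a)^T\,m/2.$$

Step $t$ therefore fails with conditional probability at most $K(KL+1)e^{-\zeta^2\lambda am_*/2}$. The quantity $m_*$ is a constant times a fixed power of $m$. A union bound and Lemma 1 prove the first assertion, at a generation with $\hat p_t^k(V_k^2)=1$ for all $k$.

Under exact mixing, all later individuals lie in the set $Y$ of (8). As long as $\hat p_t^j(V_j^1)=1$ for all $j$, each offspring of task $k$ lies in $V_k^1$ with probability at least $r$. Fewer than $\mu$ do so with probability at most $e^{-2(r-\theta)^2\lambda}$. A union bound over tasks and steps completes the proof. ■

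The required population size is polynomial in $1/m$. Since we do not assume that variation ever improves a solution, Theorem 4 makes no claim of efficiency relative to random sampling.

## VII. Conclusion

We have located the selection threshold of the infinite-population mixture model for continuous objectives with unique maximizers, under arbitrary online weights with self-weights bounded away from zero. The findings can be summarized in two points.

1) The threshold is set by the total weight on tasks with the same optimum. The size of the self-weight does not otherwise affect it, although the general theorem fails when that weight is zero.
2) For power-law optima and fixed irreducible mixing within a group, the spectral radius of the group's weight matrix gives the exact order of convergence.

Two questions remain. Theorem 1 does not decide the boundary case $\theta=\theta_c$. Also, like [2], our convergence results idealize variation as preserving the parent distributions. Extending them to operators that perturb every offspring would bring the theory closer to implemented multitasking algorithms.
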